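\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\title{A Short Proof of the Limit Theorem for\\ Hybrid Copula Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}[condition]{Theorem}
\newtheorem{proposition}[condition]{Proposition}
\newtheorem{lemma}[condition]{Lemma}
\newtheorem{corollary}[condition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[condition]{Example}
\newtheorem{remark}[condition]{Remark}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\vc}[1]{\bm{#1}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\Prob}{\mathrm{P}}
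\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\inv}{^\leftarrow}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\maketitle

\begin{abstract}
A hybrid copula estimator composes an estimator of a joint distribution function with the inverses of separate estimators of its margins. Segers' functional limit theorem for such estimators is derived, under its original assumptions, from one elementary deterministic inequality. The estimation error at a point is compared with the limit at a nearby point, chosen so that increments of the partial derivatives of the copula never have to be estimated. Neither a limit theorem for quantile processes nor the functional delta method is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a distribution function $H$ on $\reals^p$ whose margins $F_1, \ldots, F_p$ are continuous. Its copula $C$ \citep{sklar:1959} is determined by either of the relations
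\[
  H = C \circ \vc{F}, \qquad C = H \circ \vc{F}\inv,
\]
where $\vc{F}(\vc{x}) = (F_j(x_j))_{j=1}^p$ and $\vc{F}\inv(\vc{u}) = (F_j\inv(u_j))_{j=1}^p$. The inverse of a univariate distribution function $G$ is $G\inv(u) = \inf \{ x \in \reals : G(x) \ge u \}$ for $u \in [0,1]$. It takes values in $\Rbar = [-\infty, \infty]$, and distribution functions are extended to infinite arguments by taking limits.

Suppose that $H$ and $F_j$ are estimated by random distribution functions $\hat{H}_n$ and $\hat{F}_{n,j}$, where the $\hat{F}_{n,j}$ may be unrelated to the margins of $\hat{H}_n$. The \emph{hybrid copula estimator} and its error process at rate $r_n$ are
\begin{equation}
\label{eq:hybrid}
  \hat{C}_n(\vc{u}) = \hat{H}_n \bigl( \hat{F}_{n,1}\inv(u_1), \ldots, \hat{F}_{n,p}\inv(u_p) \bigr),
  \qquad
  \Cb_n = r_n (\hat{C}_n - C).
\end{equation}
\citet[Theorem~2.3]{segers:2015} proved that $\Cb_n$ is asymptotically linear in the errors of $\hat{H}_n$ and $\hat{F}_{n,j}$, uniformly on $[0,1]^p$, and hence converges weakly. The purpose of this note is to give a simpler proof.

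The theorem extends a line of results on the empirical copula \citep{stute:1984, frw:2004, segers:2012, bv:2013}. The last two of these papers use the same smoothness condition as \citet{segers:2015}, and all three proofs pass through two uniform expansions.
\begin{itemize}
\item
The marginal quantile processes are shown to be asymptotically equal to minus the marginal error processes. This is a result of Bahadur--Kiefer type, or a version of the lemma of \citet{vervaat:1972}.
\item
The copula is linearized at $\vc{u}$. The remainder contains increments $\dot{C}_j(\vc{w}) - \dot{C}_j(\vc{u})$ of the partial derivatives, where $\vc{w}$ comes from the mean value theorem. As $\dot{C}_j$ is usually not uniformly continuous, the cube is cut into a central part and boundary strips, each with its own estimate.
\end{itemize}
Neither expansion is needed here. We compare $\Cb_n(\vc{u})$ with the candidate limit \emph{at $\vc{w}$ rather than at $\vc{u}$}. Both then carry the same coefficients $\dot{C}_j(\vc{w})$, and it is enough to know that these lie in $[0,1]$. To get back from $\vc{w}$ to $\vc{u}$ we move the limit as a whole, which, unlike $\dot{C}_j$, is uniformly continuous. The inverses enter only through the inequality $\abs{g(G\inv(u)) - u} \le \sup \abs{g - G}$, valid for every continuous $g$, monotone or not.

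The outcome is an explicit bound for each fixed $n$, which the portmanteau theorem turns into the limit theorem. The original proof also uses asymptotic equicontinuity, the extended continuous mapping theorem (twice), and a separate step for flat stretches of the margins. These are no longer required.

Section~\ref{sec:main} states the theorem and the bound, with Remark~\ref{rem:credit} identifying the ingredients taken from earlier work. Two illustrations follow in Section~\ref{sec:examples}, and Section~\ref{sec:proofs} contains the proofs.

As for notation, $\ell^\infty(T)$ is the space of bounded real functions on $T$ with the supremum norm $\norm{\,\cdot\,}_\infty$. The modulus of continuity of a function $f$ on a cube is
\[
  \omega(f, \delta) = \sup \{ \abs{f(\vc{u}) - f(\vc{v})} : \textstyle\max_j \abs{u_j - v_j} \le \delta \}.
\]
Weak convergence, written $\dto$, is understood as in \citet{vdvw:1996}, and $o_p$ and $O_p$ refer to outer probability $\Prob^*$.

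\section{Main result}
\label{sec:main}

The two conditions and the theorem below are those of \citet{segers:2015}.

\begin{condition}
\label{cond:C}
The margins of $H$ are continuous. For each $j$, the copula $C$ has a continuous partial derivative $\dot{C}_j = \partial C / \partial u_j$ on $\{ \vc{u} \in [0,1]^p : 0 < u_j < 1 \}$.
\end{condition}

Set $\dot{C}_j(\vc{u}) = 0$ when $u_j \in \{0,1\}$; this takes the place of the indicator of $\{0 < u_j < 1\}$ in the original statement. A copula is nondecreasing and $1$-Lipschitz in each argument, so $0 \le \dot{C}_j \le 1$.

\begin{condition}
\label{cond:HF}
For some sequence $0 < r_n \to \infty$,
\begin{multline}
\label{eq:HF}
  \xi_n := r_n \bigl( \hat{H}_n - H; \, \hat{F}_{n,1} - F_1, \ldots, \hat{F}_{n,p} - F_p \bigr) \\
  \dto \xi := ( \alpha \circ \vc{F}; \, \beta_1 \circ F_1, \ldots, \beta_p \circ F_p )
\end{multline}
in $\ell^\infty(\reals^p) \times \ell^\infty(\reals)^p$. Here $\alpha$ and $\beta_j$ are processes with bounded trajectories on $[0,1]^p$ and $[0,1]$, and with probability one, $\alpha \circ \vc{F}$ is continuous on $\Rbar^p$ and each $\beta_j \circ F_j$ is continuous on $\Rbar$.
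\end{condition}

\begin{theorem}[Hybrid copula process]
\label{thm:hybrid}
Assume Conditions~\ref{cond:C} and~\ref{cond:HF}. Almost surely, $\alpha$ and the $\beta_j$ are continuous and $\beta_j(0) = \beta_j(1) = 0$. As $n \to \infty$, uniformly in $\vc{u} \in [0,1]^p$,
\begin{multline}
\label{eq:repr}
  \Cb_n(\vc{u})
  = r_n \{ \hat{H}_n(\vc{F}\inv(\vc{u})) - C(\vc{u}) \} \\
  - \sum_{j=1}^p \dot{C}_j(\vc{u}) \, r_n \{ \hat{F}_{n,j}(F_j\inv(u_j)) - u_j \} + o_p(1),
\end{multline}
and, in $\ell^\infty([0,1]^p)$,
\begin{equation}
\label{eq:limit}
  \Cb_n \dto \Bigl( \alpha(\vc{u}) - {\textstyle\sum_{j=1}^p} \dot{C}_j(\vc{u}) \, \beta_j(u_j) \Bigr)_{\vc{u} \in [0,1]^p}.
\end{equation}
\end{theorem}

To state the bound behind the theorem, give $\Db = \ell^\infty(\Rbar^p) \times \ell^\infty(\Rbar)^p$ the norm $\norm{k} = \sum_{j=0}^p \norm{k_j}_\infty$, where $k = (k_0; k_1, \ldots, k_p)$. Define a linear map $L : \Db \to \ell^\infty([0,1]^p)$ by
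\[
  (Lk)(\vc{u}) = k_0(\vc{F}\inv(\vc{u})) - \sum_{j=1}^p \dot{C}_j(\vc{u}) \, k_j(F_j\inv(u_j)).
\]
Then $\norm{Lk}_\infty \le \norm{k}$, and \eqref{eq:repr} says that $\norm{\Cb_n - L\xi_n}_\infty = o_p(1)$.

Let $\Db_0$ be the set of all $h = (a \circ \vc{F}; b_1 \circ F_1, \ldots, b_p \circ F_p)$ with $a$ continuous on $[0,1]^p$, $b_j$ continuous on $[0,1]$, and $b_j(0) = b_j(1) = 0$. Since $F_j \circ F_j\inv$ is the identity on $[0,1]$, such an $h$ determines $a$ and the $b_j$, and
\[
  (Lh)(\vc{u}) = a(\vc{u}) - \sum_{j=1}^p \dot{C}_j(\vc{u}) \, b_j(u_j).
\]
Put $\omega_h(\delta) = \omega(a, \delta) + \sum_{j=1}^p \omega(b_j, \delta) + \omega(Lh, \delta)$.

\begin{proposition}[Error bound]
\label{prop:bound}
Assume Condition~\ref{cond:C} and let $h \in \Db_0$. Then $\omega_h(\delta) \downarrow 0$ as $\delta \downarrow 0$. Further, let $G_0 \in \ell^\infty(\Rbar^p)$, let $G_1, \ldots, G_p$ be univariate distribution functions, and let $r > 0$. Writing $\vc{G}\inv(\vc{u}) = (G_j\inv(u_j))_{j=1}^p$ and $k = r(G_0 - H; G_1 - F_1, \ldots, G_p - F_p)$, we have
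\begin{equation}
\label{eq:bound}
  \norm{ r (G_0 \circ \vc{G}\inv - C) - Lh }_\infty
  \le \norm{k - h} + \omega_h( \norm{k} / r ).
\end{equation}
\end{proposition}

\begin{remark}[Relation to earlier arguments]
\label{rem:credit}
The identity~\eqref{eq:mvt} below is the usual starting point; see \citet[equations~(3.4) and~(3.5)]{segers:2012} and, for its validity on the faces of the cube, \citet[Lemma~4.5]{segers:2015}. The first of these papers also notes, for the empirical copula, that the linear map is bounded and that the limit has continuous trajectories, but does not use the latter fact to control the remainder. Lemma~\ref{lem:inverse} rests on the same two-sided inequality for quantiles as \citet[Lemma~4.3]{segers:2015} and \citet[Section~2.3]{bv:2013}. When $g$ is the uniform distribution function, it is a classical fact about uniform quantile processes \citep{sw:1986}.

The closest precedent for treating $\sum_j \dot{C}_j(\vc{u}) \, b_j(u_j)$ as a single function is \citet[Theorem~4.5]{bsv:2014}, where its semicontinuous hull describes the limit of the empirical copula process for nonsmooth $C$. Uniform weak convergence in the non-hybrid case can be recovered from that result, but by way of a theory of weak convergence of epi- and hypographs.
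\end{remark}

Taking $r = 1/t_n$ and $k = h_n$ in \eqref{eq:bound} also gives the differentiability result in \citet[Corollary~2.6]{segers:2015}.

\begin{corollary}[Compact differentiability]
\label{cor:Hdm}
Assume Condition~\ref{cond:C}. The map $\phi(G_0; G_1, \ldots, G_p) = G_0 \circ \vc{G}\inv$, defined on vectors of distribution functions, has Hadamard derivative $L$ at $\theta = (H; F_1, \ldots, F_p)$ tangentially to $\Db_0$. That is, if $0 < t_n \to 0$, if $h_n \to h \in \Db_0$ in $\Db$, and if $\theta + t_n h_n$ lies in the domain of $\phi$, then $t_n^{-1} \{ \phi(\theta + t_n h_n) - \phi(\theta) \} \to Lh$ uniformly.
\end{corollary}

\section{Special cases and examples}
\label{sec:examples}

\begin{example}[Empirical copula]
Let the $\hat{F}_{n,j}$ be the margins of $\hat{H}_n$, and suppose that $r_n(\hat{H}_n - H) \dto \alpha \circ \vc{F}$ with $\alpha$ continuous. Passing to a margin is a bounded linear operation, so Condition~\ref{cond:HF} holds with $\beta_j(u_j) = \alpha(1, \ldots, 1, u_j, 1, \ldots, 1)$. The argument of Section~\ref{sec:proofs} thus also proves the limit theorems of \citet[Proposition~3.1]{segers:2012} for independent observations and of \citet[Corollary~2.5]{bv:2013} for stationary sequences. For parametric margins and for missing data, Condition~\ref{cond:HF} is verified in \citet[Examples~3.4 and~3.5]{segers:2015}.
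\end{example}

\begin{example}[Rates of approximation]
Since \eqref{eq:bound} is deterministic, $h$ may be chosen to depend on $n$ and on the sample point. Under the conditions of the theorem, suppose that $\xi_n$ can be coupled with a copy $\tilde{\xi}_n$ of $\xi$ such that $\norm{\xi_n - \tilde{\xi}_n} = O_p(\eps_n)$. Suppose also that $\alpha$, the $\beta_j$ and $L\xi$ are almost surely H\"older continuous of order $\gamma$. As $\norm{\xi_n} = O_p(1)$, the choice $k = \xi_n$ and $h = \tilde{\xi}_n$ yields
\[
  \norm{ \Cb_n - L\tilde{\xi}_n }_\infty = O_p( \eps_n + r_n^{-\gamma} ).
\]
\end{example}

\section{Proofs}
\label{sec:proofs}

\begin{lemma}
\label{lem:inverse}
If $G$ is a univariate distribution function and $g : \Rbar \to \reals$ is continuous, then $\abs{ g(G\inv(u)) - u } \le \norm{g - G}_\infty$ for all $u \in [0,1]$.
\end{lemma}

\begin{proof}
Let $x = G\inv(u)$. If $x$ is finite, then $G(x-) \le u \le G(x)$, and both bounds are within $\norm{g - G}_\infty$ of $g(x-) = g(x)$. Otherwise $(x, u)$ is $(-\infty, 0)$ or $(\infty, 1)$, and $u = G(x)$.
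\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
The product $\dot{C}_j(\vc{u}) \, b_j(u_j)$ is continuous where $0 < u_j < 1$ by Condition~\ref{cond:C}, and where $u_j \in \{0,1\}$ because $\dot{C}_j$ is bounded and $b_j$ tends to zero there. So $Lh$, like $a$ and the $b_j$, is continuous on a compact set, and $\omega_h(\delta) \downarrow 0$ as $\delta \downarrow 0$.

Fix $\vc{u} \in [0,1]^p$ and put $\vc{x} = \vc{G}\inv(\vc{u})$, $\vc{v} = \vc{F}(\vc{x})$ and $\delta = \norm{k}/r$. Apply Lemma~\ref{lem:inverse} to $G_j = F_j + k_j/r$, once with $g = F_j$ and once with $g = F_j + h_j/r$:
\begin{equation}
\label{eq:two}
  \abs{u_j - v_j} \le \delta,
  \qquad
  \abs{ r(u_j - v_j) - b_j(v_j) } \le \norm{k_j - h_j}_\infty.
\end{equation}

On the open segment from $\vc{v}$ to $\vc{u}$, each coordinate is either constant or confined to $(0,1)$, so $C$ is continuously differentiable in the coordinates that vary. As $H(\vc{x}) = C(\vc{v})$, the mean value theorem gives a point $\vc{w}$ on the segment with
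\begin{equation}
\label{eq:mvt}
  r \{ G_0(\vc{x}) - C(\vc{u}) \}
  = k_0(\vc{x}) - \sum_{j=1}^p \dot{C}_j(\vc{w}) \, r(u_j - v_j).
\end{equation}
This differs from $(Lh)(\vc{w})$ by
\[
  \{ k_0(\vc{x}) - a(\vc{w}) \} - \sum_{j=1}^p \dot{C}_j(\vc{w}) \, \{ r(u_j - v_j) - b_j(w_j) \}.
\]
In every coordinate, $\vc{w}$ is within $\delta$ of both $\vc{u}$ and $\vc{v}$. Since $h_0(\vc{x}) = a(\vc{v})$, the first expression in braces is at most $\norm{k_0 - h_0}_\infty + \omega(a, \delta)$ in absolute value. By \eqref{eq:two} and $0 \le \dot{C}_j \le 1$, the $j$th summand is at most $\norm{k_j - h_j}_\infty + \omega(b_j, \delta)$ in absolute value. Finally, $\abs{ (Lh)(\vc{w}) - (Lh)(\vc{u}) } \le \omega(Lh, \delta)$. These bounds add up to \eqref{eq:bound}.
\end{proof}

Only the following basic facts on weak convergence $X_n \dto X$ in a metric space will be used \citep[Theorems~1.3.4, 1.3.6, 1.3.10 and Lemma~1.10.2]{vdvw:1996}.
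\begin{itemize}
\item[(i)] For closed $A$, $\limsup_n \Prob^*[X_n \in A] \le \Prob[X \in A]$.
\item[(ii)] For continuous $f$, $f(X_n) \dto f(X)$.
\item[(iii)] For maps with values in a subspace, weak convergence in the subspace and in the whole space are equivalent.
\item[(iv)] If the distance between $X_n$ and $Y_n$ is $o_p(1)$, then $Y_n \dto X$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Linear combinations of distribution functions and continuous functions on $\Rbar^p$ have the same supremum norm on $\Rbar^p$ as on $\reals^p$: replace the coordinates $\pm\infty$ by $\pm m$ and let $m \to \infty$. By~(iii), the convergence \eqref{eq:HF} therefore holds in $\Db$.

The map $\vc{F} : \Rbar^p \to [0,1]^p$ is continuous and onto. If $\alpha \circ \vc{F}$ is continuous and $B \subset \reals$ is closed, then $\alpha^{-1}(B) = \vc{F}( (\alpha \circ \vc{F})^{-1}(B) )$ is a continuous image of a compact set, hence closed. So $\alpha$ is almost surely continuous, and likewise $\beta_j$. Every $\xi_n$ lies in the closed set $\{ k \in \Db : k_j(\pm\infty) = 0, \ j = 1, \ldots, p \}$, so (i) gives $\beta_j(0) = \beta_j(1) = 0$ almost surely. Thus $\xi \in \Db_0$ almost surely.

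Let $R_n = \norm{\Cb_n - L\xi_n}_\infty$. By \eqref{eq:bound} and $\norm{L\xi_n - Lh}_\infty \le \norm{\xi_n - h}$,
\[
  R_n \le 2 \norm{\xi_n - h} + \omega_h( \norm{\xi_n} / r_n ) \qquad \text{for all $h \in \Db_0$.}
\]
Fix $\eps > 0$. The sets
\[
  U_m = \bigcup_{h \in \Db_0} \bigl\{ k \in \Db : \norm{k} < m, \ 2 \norm{k - h} + \omega_h(1/m) < \eps \bigr\},
  \qquad m = 1, 2, \ldots,
\]
are open and increase with $m$. They cover $\Db_0$, as is seen by taking $h = k$. If $r_n \ge m^2$ and $\xi_n \in U_m$, then $R_n < \eps$. Hence, by~(i),
\[
  \limsup_{n \to \infty} \Prob^*[ R_n \ge \eps ] \le \Prob[ \xi \notin U_m ] \to 0, \qquad m \to \infty.
\]
This proves \eqref{eq:repr}. By~(ii), $L\xi_n \dto L\xi$, and so $\Cb_n \dto L\xi$ by~(iv), which is \eqref{eq:limit}.
\end{proof}

\end{document}
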